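# Optimization Flow Control with Encapsulation or Resequenced Paths: FIFO Can Be Unstable at Any Load

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimization flow control chooses source rates subject to link capacity constraints. For FIFO links and traffic that follows ordinary paths unchanged, Kelly and Bramson showed that rates strictly within these constraints can be carried. We prove that this guarantee has no margin that is uniform over networks. For every $g>1$ and $\rho>0$ we construct a very large FIFO network in which each flow is enlarged once by the factor $g$ and every link has load at most $\rho$. With constant-rate fluid sources its backlog grows linearly from a suitable initial state. With Poisson sources and exponential service times it is transient. The fluid result also holds if each flow is instead split evenly over two paths and resequenced, or delivered to two receivers.

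We then find how many FIFO classes restore the guarantee, in the fluid model without propagation delays and with classes assigned from the shape of the route. The number is $Q+1$ for paths with $Q$ enlargements, two for resequenced paths, and $\lfloor\log_2Q\rfloor+1$ for trees with $Q$ receivers. With that many classes every load below one is stable. With one fewer no positive load is safe in all networks.

## 1 Introduction

The optimization approach to flow control [8, 10] maximizes total source utility subject to one constraint per link: the rate offered to the link must not exceed its capacity. Low [9] extends it to links that see traffic already reshaped by upstream buffers, and to sources that split their traffic over several paths, as in MPLS networks. The first extension excludes trees and first-in-first-out (FIFO) service. The second does not model buffers. Both take for granted that rates within the constraints can be carried. This paper tests that premise in the cases left out.

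Call the ratio of a link's offered rate to its capacity its *load*. For FIFO links and ordinary paths the premise is a theorem: loads below one imply stability in every topology [6, 7]. The theorem requires that a flow not grow along its route. Real flows do grow, for instance when a label or tunnel header is added. One might expect that it suffices to include the growth in the load, or at worst to leave some capacity spare. We prove two results.

First, no amount of spare capacity suffices in general. However small the enlargement and however small the load, enlargement included, some FIFO network is unstable (Theorems 2 and 3). In the fluid model the same construction applies to a flow that is split evenly over two paths and put back in order inside the network. That operation adds no data, but it passes the burstiness of half the flow to all of it. The construction also applies to trees with two receivers.

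Second, a few priority classes repair the defect, and we determine their number exactly (Theorem 4). This result is for the fluid model without propagation delays, with classes assigned from the shape of the route. For trees the right class is the Horton–Strahler order [13]. The count is exact because the smallest enlargement, or a single branching, already causes instability.

Three remarks are in order. First, there is no adversary. After a finite start-up the fluid sources and the link capacities are constant, and the random network diverges by itself from every state. Second, the failure concerns the feasible set, so it occurs even when a flow control algorithm has computed the optimum exactly. Third, our routes have length exponential in $1/\rho$, with a base that grows rapidly as $g\downarrow1$. The results rule out a guarantee for all topologies. They do not say that typical networks are unstable.

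Instability of FIFO below capacity was discovered by Bramson [4] and Seidman [12]. Bramson [5] obtained it at arbitrarily low load, using very unequal service times at each station. That is the closest earlier result; here the ratio of mean service times is any prescribed $g>1$, independent of the load. With equal packets, instability at low load is known when an adversary controls the injections [1, 3]. Oscillations under TCP-like control are constructed in [2], and the effect of resequencing on worst-case burstiness is studied in [11]. We take from the earlier instability proofs the idea of a ring in which each burst holds up later ones. The nearly lossless exchange between bursts that we add was suggested by the entropy function in Bramson's stability proof [6].

Section 2 describes the model and recalls the stability theorem. Section 3 proves instability with one FIFO class. Section 4 treats several classes. Two technical lemmas are proved in the Appendix.

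## 2 Model and basic result

### 2.1 Model

A network has finitely many links with unlimited buffers. A link of capacity $c$ receives flows with continuous nondecreasing cumulative inputs $A_i$ and total $A=\sum_iA_i$. It may be *paused* during finitely many intervals. Let $S(t)$ be $c$ times its unpaused time up to $t$. If the link starts empty, its total output and its individual outputs are

$$A'(t)=\min_{0\le t'\le t}\{A(t')+S(t)-S(t')\},\qquad A_i'(t)=A_i(t'')\ \text{ where } A(t'')=A'(t). \tag{1}$$

A general initial state is a finite ordered amount of fluid in each buffer. There may be constant propagation delays between links.

Each session sends at a constant rate and uses no link twice. Besides ordinary paths we consider three kinds of route.

- **E (encapsulation).** A path on which the flow is multiplied by $g$ at one node.
- **R (resequencing).** The flow is split evenly over two disjoint paths, restored to order where they meet, and forwarded on one path. If the paths have delivered $A_1$ and $A_2$, the forwarded amount is $2\min\{A_1,A_2\}$.
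- **T (tree).** A path that branches once, with a copy of the flow going to each of two receivers.

The *nominal rate* of a flow is its rate when nothing queues. The load of a link is the sum of its nominal rates divided by its capacity. A solution *diverges* if its total backlog $b(t)$ satisfies $\liminf b(t)/t>0$.

With positive delays, solutions are built uniquely interval by interval. With zero delays they exist as limits, because the flows are uniformly Lipschitz and (1) is continuous in its inputs (Lemma 6). Our statements concern every solution.

### 2.2 Ordinary paths

**Theorem 1 (Bramson [6]).** *Suppose all routes are ordinary paths, all loads are below one, and there are no pauses or propagation delays. Then from any initial state every solution has zero backlog after a finite time.*

In the packet model with Poisson sources and exponential service times whose mean depends only on the link, loads below one give positive recurrence [7].

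## 3 Flow control with one FIFO class

**Theorem 2.** *Let $g>1$ and $\rho>0$. For each of the kinds E, R and T there is a network, with all routes of that kind and all loads at most $\rho$, that has the following property. For any constant propagation delays there is an initial state from which every solution diverges. This state is reached from the empty network by switching on the sources at staggered times and making finitely many pauses. If the delays are zero, its backlog can be taken arbitrarily small.*

**Theorem 3.** *Take the network of kind E without propagation delays. Give it independent Poisson sources and independent exponential service times, with mean $1/c$ before enlargement and $g/c$ after it at a link of capacity $c$. Then from every initial state the number of packets tends to infinity almost surely.*

To see what this means for flow control, take $\rho<1$ and let the session rates be the peak rates of sources with increasing utilities. The optimum consists of the peak rates and zero prices. Algorithms A1 and A3 of [9] compute prices from declared rates, so they remain at this optimum while the backlog diverges.

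Algorithm A2 sets each price to $\gamma$ times the backlog. If marginal utilities at the peak rates are positive, its sources keep those rates until some backlog passes a positive threshold. In continuous time and without propagation delays, the optimum is therefore an unstable equilibrium of A2 for every $\gamma>0$.

The rest of this section proves the two theorems.

### 3.1 The network

We first give the idea. There are $N$ streams in a ring. At the $j$th tick of a clock, stream $j$ releases as a short burst what it has gathered over $N$ ticks. The burst is enlarged and sent through ever slower links, where it holds up streams whose turn is still to come. In lengthening slightly, a burst can shorten another of the same size and duration by almost the same amount. An enlarged burst can therefore compress a successor with something to spare at each time scale. The surplus from $n$ ranges of scale pays for gathering the next burst at load $1/n$.

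**Constants.** Let $\phi=(1-1/g)/4$. Fix an integer $B\ge5$ with $g(B-3)>B+2$. For an integer $M\ge1$ put

$$K=1+(B+1)M,\qquad \Gamma=\sum_{m=1}^M\frac1{1+(B+1)m}.$$

Since $\Gamma\ge(\ln M)/(B+2)$, we can fix $M$ so that

$$2+\frac4\phi+\frac{1+\ln K}{B-3}\le g\Gamma. \tag{2}$$

The remaining parameter is a large integer $n$. Constants in $O(\cdot)$ depend only on $g$.

**Steps.** There are $L$ *steps*, each with a *rank*. The *gathering* steps come first: $K^{n-r}$ of rank $r$, for $r=0,\dots,n-1$ in this order. The *compressing* steps follow: $K$ of rank $r$, for $r=n-1,\dots,0$ in this order. Let $r_h$ be the rank of step $h$, and define

$$\sigma_h=\sum_{h'>h}K^{r_{h'}},\qquad \omega_h=\min\{K^n,\ \phi/4+(B-3)\sigma_h\},$$

$$d=B\sigma_0,\qquad N'=(B-2)\sigma_0-1,\qquad N=N'+K+2.$$

Then $\sigma_0$ is a multiple of $K$ and is at least $nK^n$. Also $\sigma_h\ge r_h$, the $\omega_h$ are nonincreasing, and $N<d<2N'$.

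**Levels.** For $0\le r<n$ and $1\le m\le M$ there is a *level* of rank $r$ and *span* $k=(1+(B+1)m)K^r$. List the levels by increasing span. The span preceding $k$ is $k^-=k-(B+1)K^r$, which we take to be $1$ for the first level.

**Links.** Streams are indexed by the integers modulo $N$. Each has rate $1$ before enlargement and $g$ after it. Every link carries a *held* flow, which has not been enlarged, and a *blocking* flow, which has. Their contributions to its load are $\mu$ and $\beta$.

- For each stream $j$, step $h$ and level of rank $r_h$ there is a link $(j,h,k)$, where $k$ is the span of the level. It holds the share $K^{r_h}/(\Gamma k)$ of stream $j$ and is blocked by stream $j-B\sigma_h-k$. Its capacity and its blocking rate are determined by
$$\mu=\omega_h/N',\qquad \beta=(k-\phi)/N'.$$
- The *release link* of stream $j$ holds all of stream $j$ and is blocked by all of stream $j-1$. Its loads are $\beta_0=(1+2/N)/N'$ and $\mu_0=\beta_0/g$.

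Stream $j$ passes through $H=L+nM+2$ *stages*. These are steps $1,\dots,L$, its own release link, and then, after enlargement, the release link of stream $j+1$ and the levels in order. At a step the stream is divided among the $M$ links that hold it. At a level it is divided among the links of that span which it blocks, and any remainder bypasses the level. Before each stage is a *junction*, where the stream is merged and divided afresh.

**Lemma 1.** *For large $n$:*

*(a) the blocking rates asked of a stream at one level total at most $g$;*

*(b) every load is at most $1/n$;*

*(c) $(B-2)\sigma_h+k\le N-1$ for every link $(j,h,k)$;*

*(d) no stream blocks a link that holds it.*

**Proof.** (a) At a level of rank $r$, a stream blocks one link for each step $h$ of rank $r$. Its rate there is $\beta/\mu$ times the held share, which is at most $K^r/(\Gamma\omega_h)$. Gathering steps have $\omega_h=K^n$, so they contribute $1$ to $\sum_hK^r/\omega_h$.

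Number the compressing steps of rank $r$ backwards by $q=0,\dots,K-1$. Then $\sigma_h\ge qK^r$, and $\sigma_h\ge K^r$ if $r\ge1$. These steps contribute at most $1+4/\phi+(1+\ln K)/(B-3)$. Now apply (2).

(b) We have $\omega_h,k\le K^n$ and $N'\ge2nK^n$. A release link has load at most $3/N$.

(c) At rank $0$ we have $k\le K$. At higher ranks $\sigma_h\le\sigma_0-K^n$.

(d) This is clear for release links. For the others $0<B\sigma_h+k<2N$, so only the value $N$ must be excluded. At positive rank $B\sigma_h+k$ is a multiple of $K$, whereas $N\equiv1\pmod K$. For a compressing step of rank $0$ it is at most $(B+1)K<N$. For a gathering step of rank $0$ it exceeds $B(\sigma_0-K^n)>N$. ■

**Start-up.** Fix $\tau>0$ and put $a_i=(i+3N)\tau$ for $i\le0$. The network is empty at time $0$. Stream $j\in\{1,\dots,N\}$ is switched on at time $a_{j-d}$.

Pauses stand in for the bursts that are initially missing. Whenever $j\ge1$ and $i=j-B\sigma_h-k\le0$, link $(j,h,k)$ is paused during $[a_i,\,a_i+(k-\phi)\tau]$. The release link of stream $1$ is paused during $[a_0,\,a_0+(1+2/N)\tau]$.

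We *normalize* each flow by dividing it by its nominal rate and adding the switch-on time of its stream. The value of a flow can then be read as the sending time of the fluid now passing. The source flow of stream $j\in\{1,\dots,N\}$ is $\max\{t,a_{j-d}\}$.

An *$\varepsilon$-solution* is a family of normalized flows that start at their switch-on values and satisfy two conditions.

- Every link obeys (1), and every bypass has output equal to input.
- Every input to a stage is, at time $t$, within $\varepsilon(\tau+t)$ of the rate-weighted average of the outputs of the preceding stage. For the first stage the comparison is with the source flow.

The tolerance will absorb propagation delays and randomness.

**Proposition 1.** *For large $n$ there are $\varepsilon,c_0>0$ with the following property. For every $\tau$, every $\varepsilon$-solution and every $t\ge a_0$, the held output of some release link at time $t$ is at most $(1-c_0)t$.*

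### 3.2 Bursts at one link

Let a link have normalized inputs $X,Y$, outputs $X',Y'$ and loads $\mu,\beta$. By (1), $\mu X'+\beta Y'$ grows at rate at most one, and at rate one when the link is backlogged and not paused. Moreover

$$(X'(t),Y'(t))=(X(t''),Y(t''))\quad\text{for some }t''\le t. \tag{3}$$

An interval of values $[z,z']$ *has not started* at time $t$ in the flow $X$ if $X(t)\le z$. It is *on time for* $[R,D]$ if

$$X(R+v(D-R))\ge z+v(z'-z)\qquad(0\le v\le1).$$

This property is preserved when $R$ or $D$ is increased.

**Lemma 2.** *Suppose $Y(t_0)\le y<y'$, and at some time $T$ we have $Y(T)\ge y'$ and $X(T)\le z$. Then $X'(t_0+\beta(y'-y))\le z$.*

**Proof.** If $X'(t)>z$, then (3) gives $Y'(t)\ge y'$. Since $Y'(t_0)\le y$, this requires $t\ge t_0+\beta(y'-y)$. The claim follows by continuity. ■

**Lemma 3.** *Let $[z,z']$ be on time for $[R,D]$ in $X$, with $D-R\ge\mu(z'-z)$. Suppose that, for some $T$ and $u\ge0$,*

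$$X'(R)\ge z-u,\qquad X(T)\ge z',\qquad Y(T)-Y'(R)\le u.$$

*Put $e=(\mu+\beta)u$, and suppose the link is not paused in $(R,D+e)$. Then $[z,z']$ is on time for $[R+e,D+e]$ in $X'$. The same holds with the two flows exchanged.*

**Proof.** Let $t=R+v(D-R)+e$ and suppose $X'(t)<z+v(z'-z)$. Then $Y'(t)\le Y(T)$ by (3).

Let $t_1$ be the last time in $[R,t]$ at which the link is empty, or $R$ if there is none. If the link is empty at $t_1$, then $X(t_1)=X'(t_1)$. So in either case $t_1=R+v_1(D-R)$ with $0\le v_1\le v$, and $X'(t_1)\ge z+v_1(z'-z)-u$. The link works throughout $(t_1,t)$, hence

$$t-t_1=\mu\,(X'(t)-X'(t_1))+\beta\,(Y'(t)-Y'(t_1))<\mu(v-v_1)(z'-z)+e\le t-t_1.$$

This is a contradiction. ■

### 3.3 The clock

The release times cannot be fixed in advance, because small errors shift all later ones. We read them off the solution and show that they stay regular.

A *clock* is a sequence $(a_i)$ that extends the start-up values and whose tick lengths $\tau_i=a_i-a_{i-1}$ satisfy, for $i\ge1$,

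$$\tau_i=\theta_i\frac{\ell_{i-1}}{N'},\qquad \ell_i:=a_{i-d+N'}-a_{i-d},\qquad 1+\frac1N\le\theta_i\le1+\frac{30K}N. \tag{4}$$

Write $a(\cdot)$ for its linear interpolation.

**Lemma 4.** *For large $n$ every clock has the following properties.*

*(a) Tick lengths whose indices differ by at most $10N$ agree up to a factor $1+O(1/N)$.*

*(b) $\tau+a_{i+4N}\le C\tau_i$ for all $i$, where $C$ depends only on $g$ and $n$.*

The proof is in the Appendix.

For $j\ge1$ let $E_j=\tau_{j-d}/(HN^2)$. At a point of stream $j$ that lies after $\kappa$ junctions, *core $j$* is the interval

$$[\,a_{j-d}+\kappa E_j,\ \ a_{j-d+N'}-\kappa E_j\,].$$

Successive cores of one stream are $j,j+N,j+2N,\dots$. We track only the cores and let the fluid between them behave arbitrarily.

By Lemma 4(b) we can fix $\varepsilon$ so that junction errors up to time $a_{j+N}$ are at most $E_j$. We will use three facts.

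**F1.** If core $j$ has not started at a time $t\le a_{j+N}$ in any output of a stage, then it has not started at $t$ anywhere downstream. If it is on time for $[R,D]$ in every output of a stage, then it is on time for $[R+2E_j,D]$ in every input of the next.

The second statement requires that $D\le a_{j+N}$ and that $D-R$ lie between $2E_j$ and the length of the core. This will hold in every use. To verify the statement, note that the new schedule at fraction $v$ is later than the old one by $2E_j(1-v)$. In that time the old lower bound rises by at least $2E_j(1-v)$, which covers the error and the trimming of the core.

**F2.** The gap between successive cores of a stream is at most $u=2K\tau_*$, where $\tau_*$ is any nearby tick length. Indeed the gap spans $K+2$ ticks plus the trimming, and $K\ge7$. The same bound holds for the gap between the initial value of a flow and its first core.

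**F3.** There is $\eta=O(1/n)$ with the following properties. Each of the delays $2E_j$, $(\mu+\beta)u$ and $21K\tau_*/N$ advances the clock by at most $\eta$ ticks. For $0\le y\le K^n$, the time $y\tau_*$ advances it by between $y-\eta$ and $y+\eta$ ticks. So does $y/N'$ times the length of a nearby core.

This follows from Lemmas 1(b) and 4(a), since $K^n/N\le1/n$. We take $\eta\ge2/N$, and $n$ so large that $4M\eta\le\phi/4$.

### 3.4 Propagation of the bursts

Put $e_i=7K\tau_i/N$. For $J\ge0$ let $\mathcal I(J)$ be the statement that times $a_1,\dots,a_J$ satisfying (4) have been chosen such that:

- **I1.** For $1\le i\le J$, at the output of its own release link, core $i$ has not started at $a_i$ and is on time for $[a_i+e_i,\ a_i+e_i+\mu_0\ell_i]$.
- **I2.** For $1\le i<J$, at the output of the release link of stream $i+1$, core $i$ is on time for $[a_i+3e_i,\ a_i+3e_i+\beta_0\ell_i]$.

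The statement $\mathcal I(0)$ is trivial. Assume $\mathcal I(J)$, and extend the clock provisionally by taking $\theta_i=1+1/N$ for $i>J$.

An *encounter* is a triple $(j,h,k)$ with $j\ge1$ an integer. It takes place at the link of the same name. Put $r=r_h$ and

$$i=j-B\sigma_h-k,\qquad \xi=j-B\sigma_{h-1},\qquad \xi'=j-B\sigma_h,\qquad f=j-2\sigma_h-\phi/4.$$

In the encounter, core $i$ is meant to push the front of core $j$ from tick $\xi$ to tick $\xi'$. If $i\le0$ a pause does so instead. Note that

$$\xi=i+k^-+K^r\ge i+2,\qquad \xi'=i+k.$$

If the level is the $\nu$th in the list, put $\lambda=2(\nu+1)\eta$. Then $\lambda\le(r+1)\phi/4$.

**Lemma 5.** *Assume $\mathcal I(J)$. For every integer $P\le J+1$ the following hold, where (A), (B) and (D) refer to the outputs of the link of an encounter.*

*(A) If $\xi\le P$, then core $j$ has not started at $a(\xi'-2\phi)$.*

*(B) If $\xi\le P$ and $i\ge1$, then core $i$ is on time for $[a(i+\lambda),\ a(i+\lambda+k-\phi+\eta)]$. The same holds in the bypass of that level.*

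*(C) No core $j>P$ has started at $a(P+1-2\phi)$ in the outputs of step $L$ or further downstream.*

*(D) If $j-2\sigma_h\le P$, then core $j$ is on time for $[a(f-\omega_h-\eta),\ a(f)]$.*

**Proof.** We use induction on $P$, proving the four claims in order. For very negative $P$ no encounter qualifies.

Consider an encounter with $\xi\le P$, so that $i\le J-1$. Earlier traffic is out of its way. If core $j-N$ exists, it has left the link by $a_i$. This follows from (D), because $j-N-2\sigma_h<i$ by Lemma 1(c). If core $i-N$ exists, it has left by $a_i$ by (B). Any pause of this link, other than one belonging to this encounter, ends by $a_i$ or begins no earlier than $a_{i+N}$.

*Claims (A) and (B).* Let $\xi=P$ and $T=a(\xi-2\phi)$. At the input of the link, core $j$ has not started at $T$. For $h>1$ this follows from (A) for the preceding step and F1. For $h=1$ it holds because the core is not sent before $a_\xi$.

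If $i\le0$, the pause begins before $T$ and lasts until at least $a(\xi'-\phi-\eta)$. This proves (A).

Let $i\ge1$. In all outputs of its preceding stage, core $i$ is on time for

$$[a(i+\lambda-2\eta),\ a(i+\lambda-\eta+k^-)].$$

This follows from (B) for the preceding level, whose encounters have smaller $\xi$, or from I2 and F3 at the first level. So at the inputs of the present level the core is on time for $[R,\ a(i+\lambda-\eta+k^-)]$, where $R=a(i+\lambda-\eta)$. This already gives (B) for the bypass.

Since $\lambda+2\phi\le K^r$, all of core $i$ has arrived by $T$. By I1 and F1 it had not started at $a_i$. Lemma 2 and F3 show that core $j$ has not started at the output at $a(i+k-\phi-\eta)$. This proves (A).

Now apply Lemma 3 to core $i$, with the above $R$ and $T$ and with $D=a(i+\lambda+k-\phi)$. By F3, $D-R$ is at least the service time of the core. The earlier cores have left by $R$, and core $j$ has not started at $T$, so F2 supplies the bounds involving $u$. This proves (B).

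*Claim (C).* Let $j>P$. If $j-d>P$, the core is not sent before $a_{P+1}$. Otherwise some step has $\xi\le P<\xi'$, and (A) applies to all its links. In both cases F1 gives (C).

*Claim (D).* Let $j-2\sigma_h=P$, which implies $\xi\le P$. Put

$$R=a(f-\omega_h-2\eta),\qquad D=T=a(f-\eta).$$

At the input, core $j$ is on time for $[R,D]$. For $h>1$ this follows from (D) for the preceding step and F1, since $f$ increases by at least $2$ per step and $\omega_h$ does not increase. For $h=1$ it holds because at the source the core is on time for $[a_{j-d},a_{j-2\sigma_0-1}]$. By F3, $D-R$ is at least its service time.

By the definition of $\omega_h$ and the bound $\sigma_h\ge r$,

$$f-\omega_h-2\eta\ \ge\ \xi'+\sigma_h-\phi/2-2\eta\ \ge\ \xi'-\phi+\lambda+\eta.$$

Hence by time $R$ core $i$ has left, by (B), or the pause that replaces it has ended.

By Lemma 1(c), $i+N\ge P+1$. So no further pause begins before $a(f)$, and by (C) the next core of the blocking stream has not started at $T$. Thus F2 again supplies the bounds involving $u$, and Lemma 3 gives (D). ■

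**Proof of Proposition 1.** We deduce $\mathcal I(J+1)$ from $\mathcal I(J)$ by examining the release link of stream $J+1$. There we take $u=2K\tau_J$, so that $e=(\mu_0+\beta_0)u\le6K\tau_J/N$. By I1 and I2, the cores that used this link one round earlier have left by $a_J$.

Apply Lemma 5 with $P=J+1$. At the input of the link:

- core $J+1$ has not started at $T_1=a(J+1-2\phi)$;
- core $J+1$ has entirely arrived by $T_2=a(J+1-\phi/4)$;
- core $J+N$ has not started at $T_2$.

Suppose $J\ge1$. By I1 and F1, core $J$ has arrived by $a_J+(1/g+O(1/N))\tau_J$. This is before $T_1$, because $1-2\phi>1/g$. Apply Lemma 3 to core $J$ with $R=a_J+2e_J$, $D=R+\beta_0\ell_J$ and $T=T_1$. This gives I2 for $i=J$, so core $J$ has left by

$$R_1=a_J+3e_J+\beta_0\ell_J.$$

By Lemma 2, core $J+1$ has not started at the output at

$$R_0=a_J+\beta_0(\ell_J-2HE_J).$$

If $J=0$, let $R_0=R_1=a_0+\beta_0\ell_0$, the end of the pause. Core $1$ has not started at the output by then. In both cases $R_0>T_2$.

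Now discard the provisional value of $a_{J+1}$. Define $a_{J+1}$ as the last time at which core $J+1$ has not started at the output. Then $a_{J+1}\ge R_0$. Lemma 3, applied to core $J+1$ with $R=R_1$, $D=R+\mu_0\ell_{J+1}$ and $T=T_2$, gives $a_{J+1}\le R_1+e$. Therefore

$$\beta_0(\ell_J-2HE_J)\le\tau_{J+1}\le\beta_0\ell_J+4e_J.$$

For large $n$ these bounds imply (4).

By (3) and continuity, core $J$ has left by $a_{J+1}$; if $J=0$, the pause has ended by then. We may therefore apply Lemma 3 once more, with $R=a_{J+1}$, $D=R+\mu_0\ell_{J+1}$ and $T=T_2$. This gives I1 for $i=J+1$ and completes the induction. Because the new tick is defined by the actual release, timing errors do not accumulate in I1.

Finally let $a_J\le t\le a_{J+1}$. By I1, the held output of the release link of stream $J+1$ at time $t$ is at most $a_{J+1-d}+HE_{J+1}\le t-\tau_J$. Lemma 4(b) gives $\tau_J\ge t/C$, and it also shows that $a_J\to\infty$. ■

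### 3.5 Sessions and packets

It remains to realize the junctions by sessions with fixed routes. We need the continuity of a FIFO link, which is proved in the Appendix.

**Lemma 6.** *Let a fluid link have inputs $X,Y$ and loads $\mu,\beta>0$ with $\mu+\beta\le1$. Let a second FIFO link, fluid or packet, have the same capacity and pauses. Suppose that on $[0,t]$ its normalized inputs are within $\zeta$ of $X$ and $Y$, and that the service time they bring is within $\zeta$ of its nominal value. Then the normalized outputs of the two links at time $t$ differ by at most $C'\zeta$, where $C'$ depends only on $\mu$ and $\beta$.*

**Proof of Theorem 2.** Take $n\ge1/\rho$ large.

*Kind E.* For each stream, and each choice of one link or bypass per stage, create a session whose rate is the product of the chosen shares. By Lemma 1(d) it uses no link twice.

A FIFO link applies the same time change to all its flows. So sessions of a stream that have used the same links so far have equal normalized flows. The shares at the next stage do not depend on the earlier choices. Hence every input to that stage is the weighted average required at a junction.

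All rates are bounded, so propagation delays add errors that are bounded independently of $t$ and $\tau$. For large $\tau$ every solution is therefore an $\varepsilon$-solution, and Proposition 1 shows that it diverges. Without delays any $\tau>0$ will do. The initial state in the theorem is the state at the end of the start-up.

*Kind R.* Use the network for $g=2$ and double each session rate. Send half of each session through the steps and its release link, and the other half over a private link of load at most $\rho$. The private link never queues. So, up to a bounded error, the resequencer forwards twice what the first half delivers. Send its output through the remaining stages. This reproduces kind E.

*Kind T.* Use the network for $g=2$ and replace every link by two twins of half the capacity. Up to and including its own release link, divide each stream equally between twins, again by creating sessions. Then let each session branch. One copy uses the first twins and the other uses the second.

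The loads are unchanged. Twins receive the same held input up to a bounded error. By Lemma 6 and induction over the stages after the branch, the same is true of their blocking inputs and their outputs. So for large $\tau$ the flows at the first twins form an $\varepsilon$-solution. ■

**Proof of Theorem 3.** Represent the Markov chain by independent Poisson clocks, one for each source and one for each link and packet size. A packet at the head of a queue departs when the clock for its size rings.

With positive probability, no source clock rings before its switch-on time and no link clock rings during a pause of that link. Conditionally on this event, the chain started empty is the packet network with our start-up.

Fix $\zeta_0>0$. By the strong law of large numbers, for large $\tau$ the following both hold in that network with probability at least $1/2$.

- For all $t$, every normalized source count is within $\zeta_0(\tau+t)$ of its fluid source flow.
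- For all $m$, the total service time of the first $m$ packets of either size at any link is within $\zeta_0(\tau+m)$ of its mean.

Packets of sessions that have used the same links so far remain in sending order. The averaging property at the junctions therefore holds up to a constant multiple of $\zeta_0(\tau+t)$.

Interpolate the input counts of every link and bypass linearly, and apply (1) to the interpolated inputs of each link. By Lemma 6 the resulting outputs are within a constant multiple of $\zeta_0(\tau+t)$ of the packet outputs. For small $\zeta_0$ and large $\tau$ these flows form an $\varepsilon$-solution, and the number of packets grows linearly by Proposition 1.

Thus the empty state is transient. It can be reached from every state, so every state is transient. Only finitely many states have a given number of packets, and the theorem follows. ■

## 4 Flow control with multiple classes

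### 4.1 Model

Now let each link keep several FIFO queues, called *classes*, and serve them by a work-conserving scheduler. A *marking rule* assigns a class to every link of a route. It may depend on the shape of the route, meaning the abstract route with its enlargement, branching and resequencing points. It does not depend on the rest of the network. We use the fluid model without propagation delays.

Consider three families of routes, each with a number $\chi$.

| Routes | $\chi$ |
|---|---|
| Paths with at most $Q$ enlargements, each by a factor $g>1$ | $Q+1$ |
| Routes of kind R | $2$ |
| Trees with at most $Q$ receivers | $\lfloor\log_2Q\rfloor+1$ |

### 4.2 The number of classes

**Theorem 4.** *For each of these families the following hold.*

*(a) There is a marking rule with $\chi$ classes such that, under strict priority, every network with all loads below one has zero link backlogs after a finite time, from any initial state.*

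*(b) Let $\chi\ge2$. For every marking rule with $\chi-1$ classes, every work-conserving scheduler and every $\rho>0$, some network with all loads at most $\rho$ diverges from some initial state.*

**Proof.** (a) Higher classes have priority. On a path, let the class be one plus the number of enlargements still ahead. On a route of kind R, use class $2$ before the resequencer and class $1$ after it.

On a tree use the Horton–Strahler order. A link without successors has order $1$. Otherwise let $o$ be the largest order among its successors. The link has order $o+1$ if two successors have order $o$, and order $o$ if only one does. A link of order $o$ leads to at least $2^{o-1}$ receivers, so $\chi$ classes suffice.

In each case the links of one class in a session form disjoint ordinary paths. Each such path is fed by the source or by traffic of a higher class. Suppose all higher classes have emptied. From then on they flow at their nominal rates. The present class has constant inputs, constant residual capacities and loads below one, so it empties by Theorem 1. Induction downward over the classes proves (a).

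(b) For kind R this is Theorem 2.

For paths, let $H$ bound the number of stages in the networks of kind E for the factors $g,g^2,\dots,g^Q$. Take a path of $Q+1$ segments, separated by enlargements, with $QH$ links in each. Color each segment by a class that the rule uses on it at least $H$ times. Two segments have the same color, and the flow grows by some factor $g^q$ between them.

Give this shape to every session of the network for the factor $g^q$. Place its links before and after enlargement at positions of that class in the two segments. Scale its source rate so that its nominal rates on these links are unchanged. Make all its other links private, and so fast that they never queue and have load at most $\rho$. Every shared link now carries a single class, so the scheduler is irrelevant and Theorem 2 applies.

For trees put $o=\lfloor\log_2Q\rfloor$, and let $H$ be the number of stages in the network of kind T. Take a complete binary tree with $o+1$ generations of segments, each of $oH$ links. It has $2^o\le Q$ receivers. Color the segments as before, using $o$ colors.

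Some segment has two descendants of its own color, neither of which descends from the other. This follows by induction on $o$. If both subtrees below the root segment contain its color, we are done. Otherwise one subtree has $o$ generations and at most $o-1$ colors, which is impossible when $o=1$.

Place the trunk and the two branches of each session of kind T in these three segments, and make the other links private as before. Theorem 2 again applies. ■

## 5 Conclusion

The capacity constraints of optimization flow control describe what a FIFO network can carry when flows follow ordinary paths. Once flows are enlarged by any factor, resequenced after an even split, or copied once, no positive load guarantees stability in all topologies. In the fluid model without propagation delays, a small and exactly determined number of priority classes restores stability at every load below one.

Several questions remain. We have treated random packets only for encapsulation, and the repair only for fluid. Our networks are also far larger than real ones, and it would be useful to know the largest safe load as a function of $g$ and the route length.

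## Appendix: Proofs of clock regularity and link continuity

**Proof of Lemma 4.** Put $\delta=30K/N$ and $m_i=\ell_{i-1}/N'$. Thus $m_i$ is the average of $\tau_q$ over $i-d\le q<i-d+N'$. For all $i$ we have $\tau_i=\theta_im_i$, where $\theta_i=1$ for $i\le0$. We show by induction that

$$|\ln(m_{i+1}/m_i)|\le5\delta/N'. \tag{5}$$

This is trivial for $i\le0$. If it holds for all smaller indices, then

$$|\ln(\tau_q/\tau_{q'})|\le\delta\,(1+5|q-q'|/N')\qquad(q,q'\le i). \tag{6}$$

Let $p=i-d+N'$, so that $m_{i+1}-m_i=(\tau_p-\tau_{p-N'})/N'$. Because $N'<d<2N'$, the index $p-N'$ lies in the window averaged by $m_p$. Its mean distance from the indices of that window is at most $N'/2$. Hence (6) gives $|m_p/\tau_{p-N'}-1|\le3.5\delta+O(\delta^2)$, and therefore

$$|\tau_p/\tau_{p-N'}-1|\le4.5\delta+O(\delta^2).$$

Also $\tau_{p-N'}/m_i=1+O(\delta)$. This proves (5) for large $n$. So (6) holds for all indices, which gives (a).

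Let $\underline\tau_i=\min\{\tau_{i-d+1},\dots,\tau_i\}$. For $i\ge0$, (4) gives $\tau_{i+1}\ge(1+1/N)\underline\tau_i$. So $\underline\tau_i$ is nondecreasing, and $\underline\tau_{i+d}\ge(1+1/N)\underline\tau_i$. By (a), $\tau_i\le2\underline\tau_i$. Summing a geometric series and using (a) once more gives (b). ■

**Proof of Lemma 6.** Measure flows from their initial values and put $W=\mu X+\beta Y$. The service time brought to the second link is within $2\zeta$ of $W$. By (1), which also gives the work served by a packet link, the amounts of work served by the two links up to time $t$ differ by at most $2\zeta$.

Let $t_1$ be the arrival time of the work that the second link is serving at time $t$, or $t$ itself if that link is empty. Since $X$ and $Y$ are continuous, every jump in the inputs of the second link is $O(\zeta)$. So its outputs are within $O(\zeta)$ of $X(t_1)$ and $Y(t_1)$, and its served work is within $O(\zeta)$ of $W(t_1)$.

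The first link has outputs $X(t_2)$ and $Y(t_2)$, where $W(t_2)$ is its served work. Thus $|W(t_1)-W(t_2)|=O(\zeta)$. Both $X$ and $Y$ are nondecreasing, so each changes by at most $O(\zeta)/\min\{\mu,\beta\}$ between $t_1$ and $t_2$. ■

## References

[1] M. Andrews. Instability of FIFO in the permanent sessions model at arbitrarily small network loads. *ACM Transactions on Algorithms*, 5(3), 2009.

[2] M. Andrews and A. Slivkins. Oscillations with TCP-like flow control in networks of queues. In *Proceedings of IEEE INFOCOM*, 2006. arXiv:0812.1321.

[3] R. Bhattacharjee, A. Goel, and Z. Lotker. Instability of FIFO at arbitrarily low rates in the adversarial queueing model. *SIAM Journal on Computing*, 34(2):318–332, 2005.

[4] M. Bramson. Instability of FIFO queueing networks. *Annals of Applied Probability*, 4(2):414–431, 1994.

[5] M. Bramson. Instability of FIFO queueing networks with quick service times. *Annals of Applied Probability*, 4(3):693–718, 1994.

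[6] M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems*, 22:5–45, 1996.

[7] F. P. Kelly. Networks of queues with customers of different types. *Journal of Applied Probability*, 12(3):542–554, 1975.

[8] F. P. Kelly, A. Maulloo, and D. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49(3):237–252, 1998.

[9] S. H. Low. Optimization flow control with on-line measurement or multiple paths. University of Melbourne, February 1999.

[10] S. H. Low and D. E. Lapsley. Optimization flow control, I: basic algorithm and convergence. *IEEE/ACM Transactions on Networking*, 7(6):861–874, 1999.

[11] E. Mohammadpour and J.-Y. Le Boudec. On packet reordering in time-sensitive networks. *IEEE/ACM Transactions on Networking*, 30(3), 2022.

[12] T. I. Seidman. "First come, first served" can be unstable! *IEEE Transactions on Automatic Control*, 39(10):2166–2171, 1994.

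[13] A. N. Strahler. Hypsometric (area-altitude) analysis of erosional topography. *Geological Society of America Bulletin*, 63(11):1117–1142, 1952.
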